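\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{notation}{Notation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Me}{M_{\mathrm{est}}}
\newcommand{\Mc}{M_{\mathrm{ci}}}

\title{Hidden Instrument Strength: Worst-Case Identification Thresholds for $\epsilon$-Greedy Bandits with One Endogenous Covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data from bandit algorithms are often reused to estimate a causal effect by instrumental variables. With $k$ fixed instruments, consistent estimation is possible once the concentration parameter outgrows $\sqrt k$. We find the corresponding threshold when the instruments are drawn isotropically with probability $\epsilon\le1/2$ and are otherwise chosen by an arbitrary adaptive rule. The model has one endogenous covariate and 1-subgaussian errors, and the instruments and first-stage coefficient lie in the unit ball. For $k\ge3$, $N$ above an absolute constant and $T\gtrsim N+k^2/\epsilon$ rounds, the concentration that is necessary and sufficient to guarantee error $N^{-1/2}$ is, up to absolute constants,
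\[
N+k\log\Bigg(1+\sqrt{\frac{N\log(3+k/N)}{k\epsilon}}\Bigg).
\]
Thus $\sqrt k$ becomes $\sqrt{k\log k}$ even if half of the rounds are randomized. We also find the exact constants for fixed $k\ge2$ when $\epsilon\to0$, $\epsilon T\to\infty$ and $1\ll N\ll\log(1/\epsilon)$. Point estimation then has threshold $(k-2+o(1))\log(1/\epsilon)$, while short confidence intervals with uniform coverage have threshold $(k-1+o(1))\log(1/\epsilon)$. The lower bounds hold with Gaussian errors and a sampling rule known to the analyst.
\end{abstract}

\section{Introduction}

Firms that run bandit algorithms often want a causal parameter from the logs. An advertiser who varies bids wants the effect of exposure on sales, and a retailer who varies suppliers wants the effect of price on demand. In each case the algorithm moves an instrument, the instrument moves an endogenous treatment, and past outcomes determine the next instrument.

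\citet{zhang} study this problem through their $\epsilon$-\textit{BanditIV} algorithm, which randomizes the instrument with a small probability $\epsilon$ and estimates the effect by two-stage least squares. Their tail bound for the estimator (their Proposition~2) uses only boundedness of the instruments in the remaining, ``greedy'', rounds. It therefore covers any rule for those rounds, but it demands very strong instruments. In the normalization of Section~\ref{sec:setting}, with first-stage coefficient $\gamma$ and target error $N^{-1/2}$, the exponent in the bound is at most of order $T\epsilon^2\|\gamma\|^2/(k^4N)$. The bound is thus informative only when the randomized rounds alone supply a concentration parameter of order $k^3N/\epsilon$.

We ask how far this requirement can be lowered by any method. Offline theory suggests that the answer might not involve $\epsilon$ at all. For fixed instruments, only the total concentration parameter matters, and the threshold is $\sqrt k$ \citep{chao,ms}. Instruments chosen in greedy rounds are valid, and they add to that total. We show that a definite amount of the strength they add can be useless, and that exceeding this amount restores identification.

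In a model with one endogenous covariate, bounded instruments and isotropic exploration, our contributions are the following.
\begin{itemize}
\item We determine the required concentration up to absolute constants, jointly in $k\ge3$, $\epsilon\le1/2$ and large enough $N$, when $T\gtrsim N+k^2/\epsilon$ (Theorem~\ref{thm:order}). The polynomial dependence on $1/\epsilon$ can be improved to a logarithm, and no further.
\item For fixed $k$, vanishing exploration and slowly growing $N$, we find the exact constants (Theorem~\ref{thm:sharp}). They differ for estimation and inference. Between $(k-2)\log(1/\epsilon)$ and $(k-1)\log(1/\epsilon)$ the effect can always be estimated accurately, but no uniformly valid confidence interval can always confirm that accuracy.
\item We construct explicit sampling rules that accumulate instrument strength while the data reveal almost nothing about the effect (Proposition~\ref{prop:hide}).
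\end{itemize}

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:setting} defines the two thresholds. Section~\ref{sec:alg} gives our procedure and the general threshold, and Section~\ref{sec:sharp} gives the exact constants. Section~\ref{sec:hide} describes the hard sampling rules. All proofs are in the appendices.

\begin{notation}
A prime denotes transposition, $\|\cdot\|$ the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. We write $\|v\|_A^2=v'Av$. Sums over $t$ run from $1$ to $T$ unless indicated. The letters $c$ and $C$ denote positive constants that may change from line to line, and they are absolute unless stated otherwise.
\end{notation}

\section{Literature review}\label{sec:lit}

The question joins three lines of work: (i) bandits with instruments, (ii) many weak instruments, and (iii) lower bounds for adaptive regression.

\citet{kallus} studied bandits whose arms are instruments. \citet{zhang} treated the linear model, extending the $\epsilon$-greedy inference of \citet{cls}. \citet{dvb} bounded the regret of online two-stage least squares, and \citet{oprescu} studied efficient adaptive assignment of an instrument. These papers analyze particular algorithms. To our knowledge, the least instrument strength that suffices under every sampling rule with a given exploration rate has not been determined.

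For fixed designs, \citet{chao} showed that consistent estimation is possible when the concentration parameter grows faster than $\sqrt k$. \citet{ms} proved that this is necessary, and theirs is the closest lower bound to ours. \citet{msol} showed that feedback can make least squares inconsistent when there are many regressors. \citet{gleser} and \citet{dufour} showed that valid confidence sets must be large near a point of non-identification. We use their argument in the last step of our lower bound for intervals.

In linear regression, the cost of adaptive covariates goes back to \citet{laiwei}. \citet{khamaru} and \citet{lattimore} proved that the normalized squared error for a linear functional can be inflated by the dimension times a logarithm; see also \citet{lin}. \citet{chen} make a self-normalized martingale large by choosing each covariate to cancel a cross term. Steering covariates by the current least squares estimate is an idea from this literature, and we borrow it. What we add is the effect of forced exploration, the choice of how many estimates to steer by, and matching upper bounds for the instrumental variable problem.

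Our procedure also has familiar ingredients. Instruments fitted on other observations appear in \citet{ak}, and first stages fitted on past observations appear in \citet{mik} and \citet{dvb}. Our forecast is a variant of that of \citet{vovk} and \citet{aw}. Decreasing regularization has been used in recursive least squares for a different purpose by \citet{fading}.

\section{Problem Setting}\label{sec:setting}

There are $T$ rounds, and $\mathcal F_t$ is the history after round $t$. In round $t$ an instrument $z_t\in\mathbb R^k$ is selected, and a scalar covariate and a reward are generated by
\[
x_t=\gamma'z_t+u_t,\qquad y_t=\beta x_t+e_t .
\]
The coefficient of interest is $\beta\in\mathbb R$. The errors $u_t$ and $e_t$ may depend on each other arbitrarily, which makes $x_t$ endogenous.

\begin{assumption}\label{as:design}
In each round a coin $D_t\sim\mathrm{Bernoulli}(\epsilon)$, with $0<\epsilon\le1/2$, is tossed independently of $\mathcal F_{t-1}$. If $D_t=1$, then $z_t$ is a fresh draw from a law $\mathcal P_z$ on the unit sphere with $\int zz'\,d\mathcal P_z=I/k$. If $D_t=0$, then $z_t$ is an $\mathcal F_{t-1}$-measurable vector with $\|z_t\|\le1$.
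\end{assumption}

\begin{assumption}\label{as:noise}
We have $\|\gamma\|\le1$. Given $\mathcal G_t=\sigma(\mathcal F_{t-1},D_t,z_t)$, each of $u_t$ and $e_t$ has mean zero and is 1-subgaussian.
\end{assumption}

We call the rounds with $D_t=0$ \emph{greedy}, whatever the rule used in them. An \emph{instance} consists of $\beta$, $\gamma$, $\mathcal P_z$, a greedy rule and an error law satisfying both assumptions. The analyst knows $\epsilon$ and observes $(D_t,z_t,x_t,y_t)_{t\le T}$. The Gram matrix and the \emph{concentration parameter} are
\[
A_t=\sum_{i\le t}z_iz_i',\qquad \mu^2=\gamma'A_T\gamma .
\]
Under adaptive sampling $\mu^2$ is random, so we ask for accuracy on the event that it is large. Fix a target error $N^{-1/2}$.

\begin{definition}[Estimation threshold]
$\Me$ is the infimum of the numbers $M\ge0$ for which some estimator $\hat\beta$ satisfies, on every instance,
\[
\PP\big(\mu^2\ge M,\ |\hat\beta-\beta|>N^{-1/2}\big)\le0.1 .
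\]
\end{definition}

\begin{definition}[Inference threshold]
$\Mc$ is the infimum of the numbers $M\ge0$ for which some data-dependent interval $\mathcal I$ satisfies, on every instance,
\[
\PP(\beta\notin\mathcal I)\le0.05,\qquad \PP\big(\mu^2\ge M,\ |\mathcal I|>2N^{-1/2}\big)\le0.05 .
\]
\end{definition}

Both thresholds depend on $(k,\epsilon,N,T)$. Taking the midpoint of the interval shows that $\Me\le\Mc$.

\section{ForecastIV Algorithm}\label{sec:alg}

A \emph{forecast} is a real sequence $f=(f_t)$ such that $f_t$ is $\mathcal G_t$-measurable. Every forecast is a valid instrument. Define its \emph{gain} and the associated estimator by
\[
G(f)=\sum_t\big(2f_tx_t-f_t^2\big),\qquad \hat\beta(f)=\frac{\sum_tf_ty_t}{\sum_tf_tx_t}.
\]
The gain is the squared error saved by predicting $x_t$ with $f_t$ instead of zero.

\textbf{Estimation:} Given $R\succ0$ and $\nu\ge0$, start from $\hat\gamma_0=0$ and compute
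\begin{equation}\label{eq:rec}
\begin{aligned}
U_t&=R+\nu(T-t)I+A_t, & h_t&=z_t'U_t^{-1}z_t,\\
f_t&=(1-h_t)z_t'\hat\gamma_{t-1}, & \hat\gamma_t&=\hat\gamma_{t-1}+U_t^{-1}z_t(x_t-z_t'\hat\gamma_{t-1}).
\end{aligned}
\end{equation}
A second forecast is trained on all rounds but is active only in the randomized ones:
\[
\tilde f_t=\tfrac12D_t\operatorname{clip}(z_t'\hat\gamma_{t-1}),
\]
where $\operatorname{clip}$ is the projection onto $[-1,1]$.

\textbf{Confidence Sets:} Algorithm~\ref{alg} reports a short interval only if some forecast has a large gain. In that case we say that it \emph{certifies}.

\begin{algorithm}[ht]
\caption{ForecastIV}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} the data, $N$, and a prespecified finite list $\mathcal H$ of forecasts
\For{$f\in\mathcal H$}
\If{$G(f)\ge2N\log(40|\mathcal H|)$}
\State \Return $\mathcal I=[\hat\beta(f)-N^{-1/2},\ \hat\beta(f)+N^{-1/2}]$
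\EndIf
\EndFor
\State \Return $\mathcal I=\mathbb R$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Coverage]\label{prop:cover}
On every instance, Algorithm~\ref{alg} satisfies $\PP(\beta\notin\mathcal I)\le0.05$.
\end{proposition}

\subsection{Threshold Analysis}

Two forecasts are enough to match every other procedure up to a constant factor. Put
\[
\Psi=N+k\log\Bigg(1+\sqrt{\frac{N\log(3+k/N)}{k\epsilon}}\Bigg).
\]

\begin{theorem}\label{thm:order}
There are absolute constants $c,C>0$ such that, whenever $k\ge3$, $0<\epsilon\le1/2$, $N\ge C$ and $T\ge\max\{N,Ck^2/\epsilon\}$,
\[
c\,\Psi\le\Me\le\Mc\le C\,\Psi .
\]
Algorithm~\ref{alg} attains the upper bound with $\mathcal H=\{f,\tilde f\}$, $R=\frac{\epsilon T}{8k}I$ and $\nu=\frac{\epsilon\Psi}{kN}$.
\end{theorem}

\begin{remark}
For fixed $N$ there are two regimes. If $\epsilon\gtrsim(\log k)/k$, the threshold has order $\sqrt{k\log(k)/\epsilon}$. For smaller $\epsilon$ it grows only logarithmically in $1/\epsilon$, and it has order $k\log(1/\epsilon)$ once $\epsilon\le k^{-2}$. Within the stated range, its order does not depend on $T$.
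\end{remark}

\begin{corollary}\label{cor:half}
Let $\epsilon=1/2$, let $N$ be a sufficiently large constant, and let $k\to\infty$ with $T\ge Ck^2$. Then both thresholds have order $\sqrt{k\log k}$.
\end{corollary}

So the offline condition $\mu^2/\sqrt k\to\infty$ is insufficient even when half of the sample is i.i.d. The upper bound in Theorem~\ref{thm:order} rests on two lemmas. We write $G(g'z)$ for the gain of the sequence $(g'z_t)$.

\begin{lemma}[Gain on all rounds]\label{lem:gain}
For every data sequence and every $g\in\mathbb R^k$, the recursion \eqref{eq:rec} satisfies
\[
G(g'z)\le G(f)+\sum_th_tx_t^2+g'Rg+\nu\sum_t\big(2g'\hat\gamma_{t-1}-\|\hat\gamma_{t-1}\|^2\big).
\]
\end{lemma}

\begin{lemma}[Gain on randomized rounds]\label{lem:expl}
With probability at least $1-\delta$,
\[
\frac\epsilon k\sum_t\big(2\gamma'\hat\gamma_{t-1}-\|\hat\gamma_{t-1}\|^2\big)\le2G(\tilde f)+20\log(1/\delta).
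\]
\end{lemma}

A constant regularizer $\nu TI$ would cost $\nu T\|\gamma\|^2$, which can far exceed $\mu^2$. Removing it linearly over time replaces this cost by the last term of Lemma~\ref{lem:gain}. By Lemma~\ref{lem:expl}, that term is large only if the second forecast has a large gain.

\section{Inference versus Point Estimation}\label{sec:sharp}

With few instruments and little exploration, the two thresholds can be computed to first order.

\begin{theorem}\label{thm:sharp}
Fix $k\ge2$. Let $\epsilon\to0$, $\epsilon T\to\infty$ and $N\to\infty$, with $N=o(\log(1/\epsilon))$. Then
\[
\frac{\Me}{\log(1/\epsilon)}\longrightarrow k-2,\qquad \frac{\Mc}{\log(1/\epsilon)}\longrightarrow k-1 .
\]
\end{theorem}

\citet{zhang} suggest the schedule $\epsilon_t=\sqrt{(\log t)/t}$, whose total exploration is $\tilde{\mathcal O}(\sqrt T)$. Its constant-rate counterpart gives the following.

\begin{corollary}
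Fix $k\ge2$. Let $T\to\infty$, $\epsilon=\sqrt{(\log T)/T}$, $N\to\infty$ and $N=o(\log T)$. Then $\Me=(\frac{k-2}2+o(1))\log T$ and $\Mc=(\frac{k-1}2+o(1))\log T$.
\end{corollary}

\begin{remark}
The constants count directions. Each direction available to the greedy rule can hide about $\log(1/\epsilon)$ units of concentration. To defeat a confidence interval, the rule must make the data resemble those from irrelevant instruments, which imposes one linear constraint on $z_t$. To defeat an estimator, it must do so under two values of $\beta$ at once, which imposes two.
\end{remark}

\begin{remark}
The estimator that attains $k-2$ has a second stage. If Algorithm~\ref{alg} does not certify, it searches for a parameter pair that has high concentration and fits the whole path of the data. A determinant argument shows that any such pair has nearly the correct $\beta$, provided the true concentration is also high. We make no claim about the cost of this search.
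\end{remark}

\section{Sampling Rules That Hide Instrument Strength}\label{sec:hide}

The construction has integer parameters $p\in\{1,2\}$, $b\ge1$ and $k_0>p$ with $bk_0\le k$, and a real parameter $n>0$.

\textbf{Blocks and windows:} Let $\mathcal P_z$ be uniform on the $2k$ signed coordinate vectors. Let $V_1,\dots,V_b$ be orthogonal coordinate subspaces of dimension $k_0$, with projections $P_j$. Put $L_j=\lfloor2^{1-j}T\rfloor$ for $j\le b$ and $L_{b+1}=0$. Window $j$ consists of the rounds $T-L_j<t\le T-L_{j+1}$. Define
\[
\tau_j=\frac{nk_0}{L_j},\qquad \Sigma=\sum_{j\le b}\tau_jP_j,\qquad \zeta_t=\Sigma^{1/2}z_t,\qquad r=\frac{\epsilon Tk_0}{kL_b}.
\]

\textbf{Hypotheses:} Let $\phi=\arctan(2N^{-1/2})$, $a_\pm=(\cos\phi,\pm\sin\phi)'$ and $w_t=(x_t,y_t)'/\cos\phi$. Draw $\theta\sim\mathcal N(0,I_k)$ and independent errors $\xi_t\sim\mathcal N(0,I_2)$. Consider
\[
\PP_\pm:\ w_t=a_\pm\,\theta'\zeta_t+\xi_t,\qquad\qquad \PP_0:\ w_t=\xi_t .
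\]
Given $\theta$, the law $\PP_\pm$ follows our model with
\[
\beta=\pm2N^{-1/2},\quad \gamma=\cos^2\phi\;\Sigma^{1/2}\theta,\quad u_t=\xi_{t1}\cos\phi,\quad e_t=\xi_{t2}\cos\phi\mp\xi_{t1}\sin\phi .
\]
It is an instance whenever $\|\gamma\|\le1$. The law $\PP_0$ is an instance with $\gamma=0$ and either value of $\beta$.

\textbf{Greedy rule:} Let $H_t=I+\sum_{i\le t}\zeta_i\zeta_i'$, and let $\Pi_t=H_t^{-1}\sum_{i\le t}\zeta_iw_i'$ be the ridge estimate of the reduced form. In a greedy round of window $j$, play a unit vector $z\in V_j$ that minimizes $z'A_{t-1}z$ subject to
\[
\Pi_{t-1}'z=0\quad\text{if }p=2,\qquad\qquad a_+'\Pi_{t-1}'z=0\quad\text{if }p=1 .
\]
Ties are broken measurably. For $p=2$, the rule plays the least-sampled direction whose predicted effects on treatment and reward are both zero.

\begin{proposition}\label{prop:hide}
There are absolute constants $C_1,C_2$ for which the following holds. Suppose that
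\begin{equation}\label{eq:cond}
r\max\{n,\ T/L_b\}\le1,\qquad L_b\ge C_1\max\{k/\epsilon,\ nk_0^2\}.
\end{equation}
Put $s=b(k_0-p)\log(1+n/2000)$ and
\[
M^\circ=\cos^4\phi\,\big(s-C_2\sqrt{s+k}\big),\qquad \mathcal K=\frac{\epsilon bk_0^2}{k}\Big(4n\log(1+2n)+2n^2\mathbf 1\{b>1\}\Big).
\]
If $p=2$ and $\mathcal K\le N/16$, then $\Me\ge M^\circ$. If $p=1$ and $\mathcal K\le1$, then $\Mc\ge M^\circ$.
\end{proposition}

\begin{remark}
The rule depends only on the observed data and is the same under the competing hypotheses. Disclosing it to the analyst therefore changes nothing. One block suffices for Theorem~\ref{thm:sharp}. Several blocks produce the factor $\sqrt{\log k}$ in Corollary~\ref{cor:half}, because what is learned about a late block can be exploited only in the few randomized rounds that remain.
\end{remark}

\section{Conclusion}

We determined how much instrument strength guarantees identification under $\epsilon$-greedy sampling, for one endogenous covariate and isotropic exploration at a constant rate. The requirement is far below that of the existing tail bound, yet above the offline threshold. With few instruments, it is larger for confidence intervals than for point estimates by $(1+o(1))\log(1/\epsilon)$. These thresholds are worst cases over greedy rules. We do not show that the optimistic rule of $\epsilon$-\textit{BanditIV} is itself a worst case, and we leave several endogenous covariates open.

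\section*{Appendix}

Appendix A proves the statements of the main text. It uses Lemmas~\ref{lem:mart}--\ref{lem:det}, which are collected in Appendix B.

\subsection*{Appendix A. Proof of Main Results}

\begin{proof}[\bf Proof of Proposition~\ref{prop:cover}]
Apply Lemma~\ref{lem:mart}(a) with $\lambda=N^{-1/2}$ and $\delta=0.05/|\mathcal H|$. With probability at least $0.95$, every $f\in\mathcal H$ satisfies
\[
\Big|\sum_tf_te_t\Big|\le\frac1{2\sqrt N}\Big(\sum_tf_t^2+2N\log(40|\mathcal H|)\Big).
\]
If $f$ passes the test in Algorithm~\ref{alg}, the right side is at most $N^{-1/2}\sum_tf_tx_t$. The claim follows because $\hat\beta(f)-\beta=\sum_tf_te_t/\sum_tf_tx_t$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:gain}]
Write $\hat m_t=z_t'\hat\gamma_{t-1}$. Since $U_t=U_{t-1}-\nu I+z_tz_t'$, completing the square in $g$ gives
\begin{equation}\label{eq:id}
\|g-\hat\gamma_t\|_{U_t}^2+(1-h_t)(x_t-\hat m_t)^2=\|g-\hat\gamma_{t-1}\|_{U_{t-1}}^2-\nu\|g-\hat\gamma_{t-1}\|^2+(x_t-g'z_t)^2 .
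\end{equation}
Sum over $t$ and use $\|g\|_{U_0}^2=g'Rg+\nu T\|g\|^2$ to obtain
\[
\sum_t\big[(1-h_t)(x_t-\hat m_t)^2-(x_t-g'z_t)^2\big]\le g'Rg+\nu\sum_t\big(2g'\hat\gamma_{t-1}-\|\hat\gamma_{t-1}\|^2\big).
\]
Because $0\le h_t<1$, we also have $x_t^2-(1-h_t)(x_t-\hat m_t)^2\le h_tx_t^2+2f_tx_t-f_t^2$. Adding these inequalities proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:expl}]
Fix $t$. Put $v=2\tilde f_t$ and $m=\gamma'z_t$, which both lie in $[-1,1]$. The gain in this round is $Y_t=vm+vu_t-v^2/4$. By subgaussianity, $\E[\exp(-Y_t/10)\mid\mathcal G_t]\le\exp(a)$, where $a=-0.1vm+0.03v^2$. Since $|a|\le0.13|v|$,
\[
\exp(a)\le1+a+a^2\le1-(2vm-v^2)/20 .
\]
Clipping moves $\hat m_t=z_t'\hat\gamma_{t-1}$ towards $m$, so $2vm-v^2\ge D_t(2\hat m_tm-\hat m_t^2)$. Given $\mathcal F_{t-1}$, the right side has mean $\Delta_t=(\epsilon/k)(2\gamma'\hat\gamma_{t-1}-\|\hat\gamma_{t-1}\|^2)$. Hence $\E[\exp(-Y_t/10)\mid\mathcal F_{t-1}]\le\exp(-\Delta_t/20)$. It follows that $\exp(\sum_t\Delta_t/20-G(\tilde f)/10)$ has mean at most one, and Markov's inequality finishes the proof.
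\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:hide}]
In this proof, conditioning on the past means conditioning on the observed data only. Divergences are between laws of the observed data.

\emph{Step 1: preliminary facts.} Put $\omega_t=\zeta_t'H_{t-1}^{-1}\zeta_t$. By \eqref{eq:cond}, $\omega_t\le\tau_b\le1$ and $r\le1$. Under $\PP_\pm$, with $a=a_\pm$, the posterior of $\theta$ after round $t$ is $\mathcal N(\Pi_ta,H_t^{-1})$. Hence, given the past and $(D_t,z_t)$,
\begin{equation}\label{eq:pred}
w_t\sim\mathcal N\big(aa'\Pi_{t-1}'\zeta_t,\ I+\omega_taa'\big).
\end{equation}
For $v\in\mathbb R^2$, apply \eqref{eq:id} with $g=0$, $R=I$, $\nu=0$, regressors $\zeta_t$ and responses $v'w_t$. This gives
\begin{equation}\label{eq:Q}
\|\Pi_tv\|_{H_t}^2-\|\Pi_{t-1}v\|_{H_{t-1}}^2=(v'w_t)^2-\frac{(v'w_t-\zeta_t'\Pi_{t-1}v)^2}{1+\omega_t}.
\end{equation}

Each nonzero $\zeta_t$ lies in a single block. So $H_t$ is block diagonal, and a round changes $H_t$ and $\Pi_t$ only in that block. Let $\Lambda_{j,t}$ be the log-determinant of block $j$ of $H_t$. It equals the sum of $\log(1+\omega_i)$ over $i\le t$ with $z_i\in V_j$. By the AM--GM inequality,
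\[
\Lambda_{j,t}\le k_0\log\big(1+\tau_j\tr(P_jA_t)/k_0\big).
\]
The expected number of randomized rounds in $V_j$ is $rL_b\le L_j$. There are at most $L_j$ greedy rounds in $V_j$, and none before window $j$. Jensen's inequality therefore gives
\begin{equation}\label{eq:Lam}
\E_\pm\Lambda_{j,t}\le\tau_jrL_b\ \ \text{for }t\le T-L_j,\qquad \E_\pm\Lambda_{j,t}\le k_0\log(1+2n)\ \ \text{for all }t .
\end{equation}
Since $\omega_t\le2\log(1+\omega_t)$, we also have
\begin{equation}\label{eq:om}
\E_\pm\sum_t\omega_t\le2bk_0\log(1+2n)\le Cs .
\end{equation}

\emph{Step 2: the hypotheses are close.} The two laws in \eqref{eq:pred} have covariances with the same determinant, and
\[
\tr\big[(I+\omega a_-a_-')^{-1}(I+\omega a_+a_+')\big]=2+\frac{\omega^2\sin^22\phi}{1+\omega}.
\]
The matrix $a_+a_+'-a_-a_-'$ has operator norm $\sin2\phi\le4N^{-1/2}$. So the divergence between the two laws is at most $(8/N)(\omega_t^2+\|\Pi_{t-1}'\zeta_t\|^2)$. Similarly, the divergence of the law with $a=a_+$ from $\mathcal N(0,I)$ is at most $\frac12(\omega_t^2+(a_+'\Pi_{t-1}'\zeta_t)^2)$.

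The conditional law of $(D_t,z_t)$ is the same under all hypotheses, and the greedy constraint removes the mean term when $D_t=0$. With
\[
W=\E_+\sum_t\big(\omega_t^2+D_t\|\Pi_{t-1}'\zeta_t\|^2\big),
\]
the chain rule gives $\KL(\PP_+,\PP_-)\le8W/N$ if $p=2$, and $\KL(\PP_+,\PP_0)\le W/2$ if $p=1$.

We now show that $W\le\mathcal K$. The posterior variance formula gives
\[
\E_+\|P_j\Pi_ta_+\|^2=\E_+\tr\big(P_j(I-H_t^{-1})\big)\le\E_+\Lambda_{j,t}.
\]
Let $v$ be a unit vector orthogonal to $a_+$. Under $\PP_+$, the variable $v'w_t$ is conditionally standard normal. The increment \eqref{eq:Q} thus has conditional mean at most $\omega_t/(1+\omega_t)\le\log(1+\omega_t)$. Summing over the rounds in block $j$ and using $H_t\succeq I$ gives $\E_+\|P_j\Pi_tv\|^2\le\E_+\Lambda_{j,t}$. Hence $\E_+\|P_j\Pi_t\|_F^2\le2\E_+\Lambda_{j,t}$, and by \eqref{eq:Lam},
\begin{align*}
\E_+\sum_tD_t\|\Pi_{t-1}'\zeta_t\|^2&=\frac\epsilon k\sum_j\tau_j\sum_t\E_+\|P_j\Pi_{t-1}\|_F^2\\
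&\le\frac{2\epsilon}k\sum_j\Big[(T-L_j)\tau_j^2rL_b+nk_0^2\log(1+2n)\Big].
\end{align*}
The first term in the bracket is zero for $j=1$. In general it is at most $n^2k_0^2$, because $rT\le L_b$. Finally, \eqref{eq:om} and $\tau_b\le\epsilon nk_0/k$ give $\E_+\sum_t\omega_t^2\le(2\epsilon/k)\,bnk_0^2\log(1+2n)$. Adding the bounds yields $W\le\mathcal K$.

In each case of the proposition, the relevant divergence is therefore at most $1/2$. By Pinsker's inequality, so is the total variation distance.

\emph{Step 3: the instruments are strong.} We show that
\begin{equation}\label{eq:strong}
\PP_\pm\big(\|\gamma\|\le1,\ \mu^2\ge M^\circ\big)\ge0.9 .
\end{equation}
Since $L_{j+1}\le L_j/2$, we have $\sum_{j\le b}1/L_j\le2/L_b$. For $C_1$ large, each of the following events fails with probability at most $0.01$.
\begin{enumerate}
\item[(i)] $\|\gamma\|\le1$. Indeed, $\E\|\gamma\|^2\le2nk_0^2/L_b\le2/C_1$.
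\item[(ii)] For every $j$, at most $200rL_j$ randomized rounds fall in $V_j$. By Markov's inequality, block $j$ fails with probability at most $L_b/(200L_j)$.
\item[(iii)] For every $j$, window $j$ has at least $L_j/8$ greedy rounds. Their expected number is at least $L_j/4$, so by Chernoff's bound window $j$ fails with probability at most $\exp(-L_j/32)\le32/L_j$.
\end{enumerate}
On these events, let $t$ be the $i$th greedy round of window $j$. The rule minimizes over a subspace of $V_j$ of dimension at least $k_0-p$, so
\[
z_t'A_{t-1}z_t\le\frac{\tr(P_jA_{t-1})}{k_0-p}\le\frac{200rL_j+i-1}{k_0-p}.
\]
By the Cauchy--Schwarz inequality and $r\le1/n$,
\[
\omega_t\ge\frac{\tau_j}{z_t'H_{t-1}z_t}=\frac1{1/\tau_j+z_t'A_{t-1}z_t}\ge\frac{k_0-p}{201L_j/n+i-1}.
\]
Summing over $i$ and $j$ gives $\sum_t\omega_t\ge b(k_0-p)\log(1+n/1608)\ge s$.

Put $Q=\|\Pi_Ta\|_{H_T}^2$ and $m_t=\zeta_t'\Pi_{t-1}a$. By \eqref{eq:pred}, $a'w_t=m_t+\sqrt{1+\omega_t}\,Z_t$, where $Z_t$ is conditionally standard normal. Then \eqref{eq:Q} gives
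\[
Q=\sum_t\omega_t+\sum_t\omega_t(Z_t^2-1)+\sum_t\big(m_t^2+2m_t\sqrt{1+\omega_t}\,Z_t\big).
\]
The second sum is a martingale with variance at most $Cs$, by \eqref{eq:om}. Call the third sum $Y$. Since $\omega_t\le1$, we have $\E_\pm\exp(-Y/4)\le1$. Outside further events of total probability $0.02$, it follows that $Q\ge s-C\sqrt s-C$.

Given all the data, $H_T^{1/2}\theta=H_T^{1/2}\Pi_Ta+\chi$ with $\chi\sim\mathcal N(0,I_k)$. Therefore
\[
\mu^2/\cos^4\phi=\theta'(H_T-I)\theta=Q+2\sqrt Q\,Z+\|\chi\|^2-\|\theta\|^2,
\]
where $Z$ is standard normal. Both squared norms have mean $k$ and variance $2k$. With probability at least $0.99$, the right side is thus at least $Q-C\sqrt Q-C\sqrt k$. Together with the bound on $Q$, this proves \eqref{eq:strong} for $C_2$ large.

\emph{Step 4: testing.} Suppose $p=2$ and $\Me<M^\circ$. Take a valid estimator for some $M<M^\circ$ and average its guarantee over those $\theta$ with $\|\gamma\|\le1$. By \eqref{eq:strong}, $\PP_\pm(|\hat\beta\mp2N^{-1/2}|>N^{-1/2})\le0.2$. Hence $\PP_+(\hat\beta>0)-\PP_-(\hat\beta>0)\ge0.6$, which contradicts Step 2.

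Suppose $p=1$ and $\Mc<M^\circ$. In the same way, a valid interval has $\PP_+(|\mathcal I|>2N^{-1/2})\le0.15$. Under $\PP_0$ it must contain both of $\pm2N^{-1/2}$ with probability at least $0.9$. This again contradicts Step 2.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:order}]
Put $q=k/N$, $J=\log(3+q)$ and $n_*=\sqrt{J/(q\epsilon)}$, so that $\Psi=N+k\log(1+n_*)$.

\emph{Upper bound.} Let $\kappa=\Psi/N\ge1$, so that $\nu=\kappa\epsilon/k$. Then $U_t=\lambda_tI+A_t$ with $\lambda_t=\epsilon T/(8k)+\nu(T-t)$, and
\[
\sum_t\frac1{\lambda_t}\le\frac{8k}{\epsilon T}+\frac{k\log(1+8\kappa)}{\kappa\epsilon}.
\]
From $\kappa=1+q\log(1+n_*)$ we obtain
\[
\kappa\epsilon\ge\frac{q\epsilon n_*}{1+n_*}=\frac J{n_*(1+n_*)},\qquad \log(1+8\kappa)\le\log\big(9(1+q)(1+n_*)\big)\le4J(1+n_*).
\]
Now use Lemma~\ref{lem:pot}, the bound $8k\le\epsilon T$, and $1+4n_*(1+n_*)^2\le(1+n_*)^6$. They give the deterministic bound
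\[
\sum_th_t\le2+12k\log(1+n_*)\le12\Psi .
\]

Each of the following events fails with probability at most $0.01$.
\begin{enumerate}
\item[(i)] $G(\gamma'z)=\mu^2+2\sum_t\gamma'z_tu_t\ge\mu^2/2-C$. This is Lemma~\ref{lem:mart}(a) with $\lambda=1/2$.
\item[(ii)] $\mu^2\ge\epsilon T\|\gamma\|^2/(2k)$, and hence $\gamma'R\gamma\le\mu^2/4$. For $\gamma\ne0$, apply Chernoff's bound to the i.i.d.\ variables $D_t(\gamma'z_t)^2/\|\gamma\|^2\in[0,1]$, which have mean $\epsilon/k$.
\item[(iii)] $\sum_th_tx_t^2\le C\Psi$. This follows from Markov's inequality and $\E[x_t^2\mid\mathcal G_t]\le2$.
\item[(iv)] The conclusion of Lemma~\ref{lem:expl} holds with $\delta=0.01$.
\end{enumerate}
On these events, Lemma~\ref{lem:gain} with $g=\gamma$ gives
\[
\mu^2/4\le G(f)+2\kappa G(\tilde f)+C\kappa+C\Psi .
\]
If the algorithm does not certify, both gains are below $2N\log80$, and so $\mu^2\le C\Psi$. With Proposition~\ref{prop:cover}, this proves $\Mc\le C\Psi$.

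\emph{Lower bound of order $N$.} We may assume $\cos^4\phi\ge1/2$. Let the greedy rule always play the first coordinate vector, and consider the two instances $w_t=a_\pm\sqrt{N/(16T)}\,z_{t1}+\xi_t$. They have $\|\gamma\|\le1$ because $T\ge N$. Their divergence is at most $2\sin^2\phi\cdot N/16\le1/2$. With probability at least $0.9$ there are at least $T/4$ greedy rounds, and then $\mu^2\ge N/128$. Step 4 of the previous proof gives $\Me\ge N/128$.

For the other term of $\Psi$ we use Proposition~\ref{prop:hide} with $p=2$. We first choose a large constant $q_0$, then a small constant $\alpha\in(0,1)$, and finally the constant $C$ of the theorem.

\emph{The case $q\le q_0$.} Take $b=1$, $k_0=k$ and $n=\alpha\epsilon^{-1/2}$. Then $r=\epsilon$ and \eqref{eq:cond} holds. Also $\mathcal K\le8\alpha^2k\le N/16$ and $s\ge ck\log(1+\epsilon^{-1/2})$. The proposition gives $s\le C(\Me+\sqrt k)$, which is at most $C\Me$ because $k\le q_0N$. Hence
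\[
\Psi\le N+k\sqrt{J/q}+k\log(1+\epsilon^{-1/2})\le C(N+s)\le C\Me .
\]

\emph{The case $q>q_0$.} Put $\varrho=\sqrt{q/J}$, so that $n_*=1/(\varrho\sqrt\epsilon)$. Put $v=\min\{n_*,1\}\ge1/\varrho$, and take
\[
b=\lfloor\log_4\varrho\rfloor,\qquad k_0=\lfloor vk/b\rfloor,\qquad n=\alpha n_*/v\le\epsilon^{-1/2}.
\]
For $q_0$ large, $J/4\le b\le J$. Moreover $vk/b\ge k/(\varrho J)=N\varrho\ge6$, so $k_0\ge vk/(2b)\ge3$.

We check \eqref{eq:cond}. Since $2^b\le\sqrt\varrho\le k\le T$, we have $L_b\ge T/\sqrt\varrho$. Since $\epsilon k_0/k\le\epsilon n_*\le1/\varrho$,
\[
\frac{rT}{L_b}=\frac{\epsilon k_0}k\Big(\frac T{L_b}\Big)^2\le1,\qquad r^2=\frac{\epsilon k_0}k\cdot\frac{rT}{L_b}\le\epsilon .
\]
Thus $rn\le1$. Both $k/\epsilon$ and $nk_0^2\le n_*k^2$ are at most $k^2/(\epsilon\sqrt\varrho)$. The second part of \eqref{eq:cond} therefore follows from $T\ge C_1k^2/\epsilon$.

With these choices,
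\[
\mathcal K\le\frac{10\epsilon bk_0^2n^2}k\le\frac{10\alpha^2NJ}b\le\frac N{16},\qquad s\ge c\,vk\log\big(1+\max\{n_*,1\}\big)\ge ck\log(1+n_*).
\]
As $n_*\ge q^{-1/2}$, we have $s\ge c\sqrt{kN}$. For $N$ large enough this implies $C_2\sqrt{s+k}\le s/2$, and so $\Me\ge s/4$. Combining this with $\Me\ge N/128$ completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sharp}]
Write $\ell=\log(1/\epsilon)$.

\emph{Lower bounds.} In Proposition~\ref{prop:hide}, take $b=1$, $k_0=k$ and $n=1/(\epsilon\ell^2)$. Then $r=\epsilon$, and \eqref{eq:cond} holds eventually because $\epsilon T\to\infty$. We have $\mathcal K=O(1/\ell)$, $\cos\phi\to1$ and $M^\circ=(k-p+o(1))\ell$. The choice $p=1$ gives the lower bound on $\Mc$. The choice $p=2$ gives the lower bound on $\Me$ for $k\ge3$, and for $k=2$ that bound is trivial.

For the upper bounds, fix a small $\eta>0$. From now on $C$ depends only on $k$. Inequalities are asserted far enough along the sequence, where ``far enough'' may depend on $\eta$ but not on the instance.

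\emph{Step 1: restarted forecasts.} Put $B_t=\epsilon TI+A_t$ and $\Lambda_t=\log(\det B_t/\det B_0)$. Then
\begin{equation}\label{eq:B}
B_t\preceq B_T\preceq(2/\epsilon)B_t,\qquad \Lambda_T\le2k\ell .
\end{equation}
For integers $0\le j\le2k/\eta$, let $\sigma_j$ be the first $t\ge0$ with $\Lambda_t\ge j\eta\ell$, or $T$ if there is none. The forecast $f^j$ is zero up to time $\sigma_j$. After that it follows \eqref{eq:rec} on the remaining rounds, with $\nu=0$ and $R=\eta B_{\sigma_j}$. Let $h_t^j$ be the corresponding values of $h_t$, set to zero for $t\le\sigma_j$. For $\nu=0$ we have $h_t\le-\log(1-h_t)=\log(\det U_t/\det U_{t-1})$, so
\begin{equation}\label{eq:h}
h_t^j\le\frac1{\eta\epsilon T},\qquad \sum_th_t^j\le\Lambda_T-\Lambda_{\sigma_j}+k\log(1/\eta).
\end{equation}
Run Algorithm~\ref{alg} with these forecasts. If it does not certify, then $G(f^j)\le\eta\ell$ for all $j$, because $N=o(\ell)$ and the list has fixed length.

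Call a pair $(\tilde\beta,g)\in\mathbb R\times\mathbb R^k$ \emph{compatible} if, for all $t\le T$,
\[
\max\Big\{\Big|\sum_{i\le t}g'z_i(x_i-g'z_i)\Big|,\ \Big|\sum_{i\le t}g'z_i(y_i-\tilde\beta x_i)\Big|\Big\}\le\frac{g'A_tg+3\ell}{\sqrt\ell}.
\]
Let $\mathcal E$ be the event that the following four statements hold.
\begin{enumerate}
\item[(i)] The true pair $(\beta,\gamma)$ is compatible.
\item[(ii)] $A_T\succeq\frac{\epsilon T}{2k}I$, and hence $B_T\preceq(2k+1)A_T$.
\item[(iii)] $\sum_th_t^ju_t^2\le\sum_th_t^j+\eta\ell$ for all $j$.
\item[(iv)] $\|\sum_{i\le t}z_iu_i\|_{B_t^{-1}}^2$ and $\|\sum_{i\le t}z_ie_i\|_{B_t^{-1}}^2$ are at most $(2k+2)\ell$ for all $t$.
\end{enumerate}
Statement (i) fails with probability at most $0.02$, by Lemma~\ref{lem:mart}(a) with $\lambda=2/\sqrt\ell$ and $\delta=0.01$. Statements (ii) and (iii) fail with probability $o(1)$, by Chebyshev's inequality. Indeed, $\sum_tD_tz_tz_t'$ has mean $(\epsilon T/k)I$ and entries of variance at most $\epsilon T$. Also $\E[u_t^2\mid\mathcal G_t]\le1$, and the martingale $\sum_th_t^j(u_t^2-\E[u_t^2\mid\mathcal G_t])$ has variance $O(\ell)$ by \eqref{eq:h}. Statement (iv) fails with probability at most $2\epsilon$, by Lemma~\ref{lem:mart}(b). Thus $\PP(\mathcal E)\ge0.95$.

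In Steps 2--4, we work on the event that $\mathcal E$ holds and the algorithm does not certify.

\emph{Step 2: concentration is bounded by determinant growth.} Let $(\tilde\beta,g)$ be compatible and let $0\le t\le T$. Take $j=\lfloor\Lambda_t/(\eta\ell)\rfloor$, so that $\sigma_j\le t$ and $\Lambda_{\sigma_j}\ge\Lambda_t-\eta\ell$. Apply Lemma~\ref{lem:gain} to the rounds after $\sigma_j$. The lemma is deterministic, so $g$ may depend on the data.

By compatibility, its left side is at least
\[
g'(A_T-A_t)g-4\ell^{-1/2}(g'A_Tg+3\ell).
\]
On its right side, $G(f^j)\le\eta\ell$, and $g'Rg\le\eta(2k+1)g'A_Tg$ by (ii). The inequality $x_i^2\le(1+\eta)u_i^2+(1+1/\eta)(\gamma'z_i)^2$, together with \eqref{eq:h} and (iii), gives
\[
\sum_ih_i^jx_i^2\le\Lambda_T-\Lambda_t+C\eta(\ell+\mu^2).
\]
Combining these bounds,
\[
g'A_Tg\le g'A_tg+\Lambda_T-\Lambda_t+C\eta\big(\ell+\mu^2+g'A_Tg\big).
\]
Let $\eta$ be so small that $C\eta\le1/4$ here. Taking $t=0$ and $g=\gamma$ shows that $\mu^2\le C\ell$. Taking $t=0$ and a general $g$ then shows that $g'A_Tg\le C\ell$. Hence, for every compatible pair and every $t$,
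\begin{equation}\label{eq:key}
g'B_Tg\le C\ell,\qquad g'A_Tg\le g'A_tg+\Lambda_T-\Lambda_t+C\eta\ell .
\end{equation}
In particular $\|g\|^2\le C\ell/(\epsilon T)\le\eta\ell$. So $g'A_tg$ grows by at most $\eta\ell$ in one round.

\emph{Step 3: intervals.} Suppose $\mu^2\ge\eta\ell$, and let $t$ be the first time at which $\gamma'A_t\gamma\ge\eta\ell$. Then $\gamma'A_t\gamma\le2\eta\ell$ and $\gamma'B_T\gamma/\gamma'B_t\gamma\le C/\eta$. Lemma~\ref{lem:det}(a) with $\Theta=\gamma$, and \eqref{eq:B}, give
\[
\Lambda_T-\Lambda_t\le(k-1)\log(2/\epsilon)+\log(C/\eta).
\]
By \eqref{eq:key}, $\mu^2\le(k-1+C\eta)\ell$. Thus, on $\mathcal E$, the algorithm certifies whenever $\mu^2$ exceeds this level. With Proposition~\ref{prop:cover}, we get $\limsup\Mc/\ell\le k-1+C\eta$.

\emph{Step 4: point estimation.} Let $M=(k-2+C_3\eta)\ell$, where $C_3\ge1$ depends only on $k$ and is fixed below. If the algorithm certifies, our estimator is the midpoint of its interval. Otherwise it is the first coordinate of a compatible pair $(\tilde\beta,g)$ with $g'A_Tg\ge M$, or zero if there is no such pair. These constraints are semialgebraic in the pair and the data, so the choice can be made measurably.

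Suppose $\mu^2\ge M$. The true pair then qualifies, so some pair $(\tilde\beta,g)$ is selected. Assume for a contradiction that $|\tilde\beta-\beta|>N^{-1/2}$. Let $t$ be the first time at which both $\gamma'A_t\gamma$ and $g'A_tg$ are at least $\eta\ell$. At least one of them is then at most $2\eta\ell$. Put
\[
S_x=\sum_{i\le t}z_ix_i,\qquad S_e=\sum_{i\le t}z_ie_i,\qquad S=(S_x,S_e),\qquad \Theta=(\gamma,g).
\]
By compatibility and \eqref{eq:key}, both $\gamma'S_x$ and $g'S_x$ lie in $[\eta\ell/2,\,C\ell]$, and
\[
|\gamma'S_e|\le C\sqrt\ell,\qquad |g'S_e-(\tilde\beta-\beta)g'S_x|\le C\sqrt\ell .
\]
Since $N=o(\ell)$, it follows that
\[
|\det(\Theta'S)|\ge\frac{\eta^2\ell^2}{4\sqrt N}-C\ell^{3/2}\ge\ell^{3/2}.
\]

Next, $\|A_t\gamma\|_{B_t^{-1}}^2\le\mu^2\le C\ell$. By (iv), both columns of $S$ therefore have squared $B_t^{-1}$-norm at most $C\ell$, so $\det(S'B_t^{-1}S)\le C\ell^2$. Lemma~\ref{lem:det}(b) now gives $\det(\Theta'B_t\Theta)\ge\ell/C$, and in particular $\Theta$ has rank two. On the other hand, $\det(\Theta'B_T\Theta)\le C\ell^2$ by \eqref{eq:key}. Lemma~\ref{lem:det}(a) yields
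\[
\Lambda_T-\Lambda_t\le(k-2)\log(2/\epsilon)+\log(C\ell).
\]

Apply \eqref{eq:key} to whichever of $\gamma$ and $g$ has concentration at most $2\eta\ell$ at time $t$. Its concentration at time $T$ is at most $(k-2+C\eta)\ell$, where $C$ does not depend on $C_3$. For $C_3>C$ this is less than $M$, a contradiction.

So on $\{\mu^2\ge M\}$, the error can exceed $N^{-1/2}$ only if $\mathcal E$ fails or the interval misses $\beta$. These events have total probability at most $0.1$. Hence $\limsup\Me/\ell\le k-2+C_3\eta$. Letting $\eta\to0$ here and in Step 3 completes the proof.
\end{proof}

\subsection*{Appendix B. Auxiliary Lemmas}

\begin{lemma}\label{lem:mart}
Let $(v_t)$ be either $(u_t)$ or $(e_t)$, and let $\lambda>0$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $t\le T$.
\begin{enumerate}
\item[(a)] For a given forecast $f$, $\ |\sum_{i\le t}f_iv_i|\le\frac\lambda2\sum_{i\le t}f_i^2+\frac1\lambda\log(2/\delta)$.
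\item[(b)] $\|\sum_{i\le t}z_iv_i\|^2_{(\lambda I+A_t)^{-1}}\le\log\det(I+A_t/\lambda)+2\log(1/\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply Ville's maximal inequality to the two nonnegative supermartingales $\exp(\pm\lambda\sum_{i\le t}f_iv_i-\frac{\lambda^2}2\sum_{i\le t}f_i^2)$. Part (b) is Theorem 1 of \citet{ay}.
\end{proof}

\begin{lemma}[Elliptical potential with decreasing regularization]\label{lem:pot}
If $\lambda_1\ge\dots\ge\lambda_T>0$ and $\|z_t\|\le1$, then
\[
\sum_tz_t'(\lambda_tI+A_t)^{-1}z_t\le2k\log\rho,\qquad\text{where }\rho=1+\frac1k\sum_t\frac1{\lambda_t}.
\]
\end{lemma}

\begin{proof}
For $A\succeq0$, put $\Phi(A,\lambda)=\log\det(\lambda I+A)-\log\det(\rho\lambda I+A)$. Diagonalizing $A$ shows that $\Phi$ lies in $[-k\log\rho,0]$ and is nonincreasing in $\lambda$. Let $h_t$ be the $t$th summand. By the matrix determinant lemma,
\[
\Phi(A_t,\lambda_t)-\Phi(A_{t-1},\lambda_t)=-\log(1-h_t)-\log\big(1+z_t'(\rho\lambda_tI+A_{t-1})^{-1}z_t\big)\ge h_t-\frac1{\rho\lambda_t}.
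\]
Since $\Phi(A_t,\lambda_t)\le\Phi(A_t,\lambda_{t+1})$, the left sides sum to at most $k\log\rho$. Finally, $\sum_t1/(\rho\lambda_t)=k(\rho-1)/\rho\le k\log\rho$.
\end{proof}

\begin{lemma}\label{lem:det}
Let $B\succ0$ be a $k\times k$ matrix, and let $\Theta$ and $S$ be $k\times p$ matrices with $p\le k$.
\begin{enumerate}
\item[(a)] If $\Theta$ has rank $p$ and $0\prec\tilde B\preceq\rho B$, then $\dfrac{\det\tilde B}{\det B}\le\rho^{k-p}\,\dfrac{\det(\Theta'\tilde B\Theta)}{\det(\Theta'B\Theta)}$.
\item[(b)] $\det(\Theta'S)^2\le\det(\Theta'B\Theta)\det(S'B^{-1}S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), complete $\Theta$ to an invertible matrix $F=(\Theta,\Xi)$ with $\Theta'B\Xi=0$. Then $\det(F'BF)=\det(\Theta'B\Theta)\det(\Xi'B\Xi)$. By Fischer's inequality,
\[
\det(F'\tilde BF)\le\det(\Theta'\tilde B\Theta)\det(\Xi'\tilde B\Xi)\le\rho^{k-p}\det(\Theta'\tilde B\Theta)\det(\Xi'B\Xi).
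\]
Dividing gives the claim. For (b), write $\Theta'S=(B^{1/2}\Theta)'(B^{-1/2}S)$, expand the determinant by the Cauchy--Binet formula, and apply the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
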